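\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newenvironment{keywords}{\flushleft {\bf Keywords.}}{ }

\def\P{{\cal P}}
\def\U{{\cal U}}
\def\M{{\cal M}}
\def\I{{\cal I}}
\def\F{{\cal F}}
\def\D{{\cal D}}
\newcommand{\Menu}{\operatorname{Menu}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Price of Protecting Honest Parties\\ in Efficient Negotiation Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

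\begin{abstract}
Barzanti and Mastroleo divide efficient negotiation methods into those that stay efficient when an informed party manipulates them and those that become actually inefficient. We ask what the honest parties are left with in the first case, and how much more can be secured for them by tolerating a given amount of actual inefficiency.

We consider any number of parties, one manipulator or one collusion with a common utility, and all methods, possibly randomized, that respect the {\it status quo} and waste at most $\eps$ in expectation under optimal manipulation. Assume that the honest utilities are smooth, strongly concave and regular, and that the manipulator's utility is smooth, concave and opposed to each of them at his take-it-or-leave-it offer. Let $d$ be the distance from the {\it status quo} to that offer along the common indifference set of the honest parties, in a metric given by the Hessians of their utilities. If $d$ is finite, a weighted mean of their expected gains is at most $d\sqrt{2\eps}+O(\eps)$. For each $\eps$, one deterministic, symmetric and efficient method attains this bound at all such profiles. We do not require methods to be continuous.

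With one regular honest party and at least two issues, $d$ is always finite, and manipulation can be harmless for efficiency only if the manipulator can take the whole surplus. This fails with two honest parties. In the two extreme cases, no waste and unrestricted waste, we determine the least manipulable efficient methods without any smoothness assumption.
\end{abstract}

\begin{keywords}
Negotiation, Pareto Efficiency, Manipulation, Collusion, Actual Inefficiency, Hessian Metric.
\end{keywords}
\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize{When you surround an army, leave an outlet free. (Sun Tzu)}}
\end{flushright}
\vspace{1cm}

\section{Introduction}\label{Sec1}

A mediator who promises an efficient settlement, acceptable to everyone, must expect an informed party to lie. This was shown by Hurwicz \cite{Hurwicz} for two traders and by Serizawa \cite{Serizawa} for any number of them; see \cite{Tierney} for how widespread the profitable lies are.

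In negotiation over continuous issues, Barzanti and Mastroleo \cite{BM} observed that a lie need not do any harm to efficiency. They call a method \emph{efficiently manipulable} when the manipulator always has an optimal declaration that leaves the Pareto frontier unchanged, and they exhibit a method that is instead \emph{actually inefficient}. In \cite{BM2} they find the same defect in the Improving Direction Method, on a parametric family of utilities.

Their sufficient condition for efficient manipulability, however, asks that the manipulator can approach the best point the others would accept. Efficiency then survives, but an honest opponent has gained nothing from the negotiation. It is natural to ask whether this is unavoidable and, if it is, at what rate actual inefficiency can be exchanged for the protection of honest parties.

The nearest earlier work does not answer this. The literature on distorted utilities, see \cite{CV,Sobel,Kibris,Gomez}, and on Walras and Lindahl manipulation games, see \cite{Thomson}, fixes a rule or a class of rules and computes its equilibria. Andersson, Ehlers and Svensson \cite{AES} find the least manipulable fair rules for indivisible objects and money. Mennle and Seuken \cite{MS} describe, by linear programming, the optimal trade-offs between manipulability and performance over finitely many alternatives, with performance evaluated at truthful declarations. With quasi-linear utilities, Holmstr\"om's theorem \cite{Holmstrom} shows that an efficient and truthful mechanism on a smoothly connected domain gives each agent the whole surplus, up to a term that he cannot influence. Our results for zero waste are an analogue of this last fact without money and without truthfulness. For positive waste we know of no earlier bound that covers all methods.

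Our main result is a sharp bound of this kind. Suppose that a method respects the {\it status quo}, and that optimal manipulation wastes at most $\eps$, whatever the manipulator's true utility is. Under the smoothness and opposition hypotheses of Subsection \ref{Sec4.1}, the largest weighted mean gain that can be secured for the honest parties is
\[
d\sqrt{2\eps}+O(\eps).
\]
Here $d$, assumed finite, is a Riemannian distance from the {\it status quo} to the manipulator's take-it-or-leave-it offer. Lotteries do not improve the leading term.

That a second order loss can accompany a first order redistribution is familiar, see Akerlof and Yellen \cite{AY}. What we add is that no method does better, together with the exact coefficient, which depends on the honest preferences along a whole geodesic. A Hessian metric governs dissipation in a similar way in the thermodynamic length of Salamon and Berry \cite{SB}. Our proofs borrow the envelope argument of \cite{Holmstrom,MilgromSegal} and the invariance argument of Bony \cite{Bony}.

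In Section \ref{Sec2} we define menus, waste and stable sets. In Section \ref{Sec3} we construct the methods $\M^\eps$, and in Subsection \ref{Sec3.1} we show that $\M^\infty$ is the least manipulable of all efficient methods that respect the {\it status quo}.

In Section \ref{Sec4} we find what a method without waste must offer to a manipulator. We then introduce the metric, in Subsection \ref{Sec4.1}, and prove the upper bound, in Subsection \ref{Sec4.2}.

In Section \ref{Sec5} we show that $\M^\eps$ attains the bound, and we treat the case $d=\infty$. Subsection \ref{Sec5.1} specializes to one honest party and gives a converse to the sufficient condition of \cite{BM}.

\section{Negotiation Methods and Their Menus}\label{Sec2}

The negotiation domain $\D\subset\RR^m$ is compact and convex, with nonempty interior $\D^\circ$. The {\it status quo} $x_0\in\D$ is fixed throughout, and the parties are $N=\{1,\ldots,n\}$, with $n\geq2$.

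Let $\U$ be the set of continuous and strictly quasi-concave functions on $\D$. Thus $u(y)>\min(u(x),u(z))$ whenever $y$ lies strictly between two distinct points $x$ and $z$. The unique maximizer of $u\in\U$ is its \emph{peak}. For $J\subset N$ and $\vec u_J=(u_j)_{j\in J}$ we write
\begin{align*}
\F(\vec u_J)&=\{x\in\D \mid u_j(x)\geq u_j(x_0)\mbox{ for all }j\in J\},\\
\I(\vec u_J)&=\{x\in\D \mid u_j(x)= u_j(x_0)\mbox{ for all }j\in J\}.
\end{align*}
The Pareto frontier $\P(\vec u)$ consists of the points $x$ such that no $z\neq x$ is at least as good for every party. Taking midpoints shows that $x\notin\P(\vec u)$ exactly when some point is strictly better for every party. Hence $\P(\vec u)$ is closed.

\begin{definition}
A \emph{method} $\M$ assigns to each $\vec u\in\U^n$ a lottery, that is, a Borel probability measure $\M(\vec u)$ on $\D$. It is \emph{efficient} if $\M(\vec u)$ is always concentrated on $\P(\vec u)$. It is \emph{improving} if $\int u_i\,d\M(\vec u)\geq u_i(x_0)$ for all $\vec u$ and $i$, and \emph{symmetric} if it does not depend on the order of the parties.
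\end{definition}

We identify a point with the lottery concentrated on it. The settlement map of an Abstract Negotiation Method of \cite{BM}, restricted to $\U^n$, is then a \emph{deterministic} method. Unlike \cite{BM}, we impose no continuity.

Let $H$ be a nonempty proper subset of $N$, whose members declare their true utilities. The other parties know $\vec u_H$ and form a collusion in the sense of \cite{BM}: they share one true utility $v\in\U$. We call them \emph{the manipulator}.

\begin{definition}
The \emph{menu} $\Menu(\M,\vec u_H)$ is the weak closure of the set of lotteries $\M(\vec u_H,\vec u_{N\setminus H})$, as the declarations $\vec u_{N\setminus H}$ vary. An \emph{optimal manipulation} for $v$ is a maximizer of $\int v\,d\mu$ over the menu.
\end{definition}

The menu is compact, so optimal manipulations exist. If $\M$ is improving, the declaration $-|x-x_0|$ shows that
\begin{equation}\label{Eq:veto}
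x_0\in\Menu(\M,\vec u_H).
\end{equation}

We use the envelope argument in the following form.

\begin{lemma}\label{Lem:env}
Let $\phi_t(x)$ and $\partial_t\phi_t(x)$ be continuous on $[0,\ell]\times\D$, and let $L(t)$ be the minimum of $\int\phi_t\,d\mu$ over a menu. Then $L$ is Lipschitz and, for almost every $t$, every minimizer $\mu_t$ satisfies $L'(t)\leq\int\partial_t\phi_t\,d\mu_t$.
\end{lemma}

\begin{proof}
Both claims follow from $L(s)-L(t)\leq\int(\phi_s-\phi_t)\,d\mu_t$.
\end{proof}

\subsection{Waste and Actual Efficiency}\label{Sec2.1}

We measure inefficiency by the gain that all honest parties could still receive at no cost to the manipulator.

\begin{definition}
Given $\vec u_H$ and $v\in\U$, the \emph{waste} at $x\in\D$ is
\[
w_v(x)=\max\Big\{\min_{j\in H}\big(u_j(z)-u_j(x)\big)\ \Big|\ z\in\D,\ v(z)\geq v(x)\Big\}.
\]
For $\eps\in[0,\infty]$, a method is \emph{$\eps$-actually efficient at $\vec u_H$} if, for every $v\in\U$, some optimal manipulation $\mu$ satisfies $\int w_v\,d\mu\leq\eps$.
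\end{definition}

The function $w_v$ is nonnegative and upper semicontinuous, and it vanishes exactly on the true frontier $\P(\vec u_H,v)$. The bound is required for every $v$ because the mediator does not know the manipulator's utility.

\begin{remark}
Suppose that $\M$ is efficient and that party $i$ always has an optimal declaration that preserves the frontier, as in the definition of efficient manipulability in \cite{BM}. Then $\M$ is $0$-actually efficient at every $\vec u_{N\setminus\{i\}}$.
\end{remark}

\subsection{Stable Sets}\label{Sec2.2}

Let $J\subset N$ be nonempty. We say that $z\in\D$ is \emph{$\eps$-better} than $x$ for $\vec u_J$ if $u_j(z)>u_j(x)+\eps$ for all $j\in J$.

\begin{definition}
A closed set $Z\subset\D$ is \emph{$\eps$-stable} for $\vec u_J$ if, whenever $x\in Z$ and $z$ is $\eps$-better than $x$, we have $x+t(z-x)\in Z$ for all sufficiently small $t>0$.
\end{definition}

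The length of the step can be chosen independently of $Z$. Let $p$ be the first point of the segment $[x,z]$ than which $z$ is not $\eps$-better. Then $p\neq x$ and
\begin{equation}\label{Eq:step}
[x,p]\subset Z,
\end{equation}
because the maximal initial segment contained in $Z$ is closed and, by stability, cannot end before $p$. Consequently any intersection of $\eps$-stable sets is $\eps$-stable.

\begin{proposition}\label{Prop:stable}
If $Z$ is $\eps$-stable for $\vec u_H$ and $x$ maximizes $v\in\U$ over $Z$, then $w_v(x)\leq\eps$.
\end{proposition}

\begin{proof}
Otherwise some $z$ with $v(z)\geq v(x)$ is $\eps$-better than $x$. A short step towards $z$ stays in $Z$ and strictly increases $v$.
\end{proof}

\begin{definition}
The \emph{offer region} of $u\in\U$ is the closed set
\[
B(u)=\{x\in\D\mid u(x)\geq u(y)\mbox{ for all }y\in[x_0,x]\}.
\]
We put $B(\vec u_J)=\bigcap_{j\in J}B(u_j)$, and we denote by $R^\eps(\vec u_J)$ the smallest set that contains $B(\vec u_J)$ and is $\eps$-stable for $\vec u_J$. For $J=\emptyset$ we put $R^\eps(\vec u_J)=\D$.
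\end{definition}

By strict quasi-concavity,
\begin{equation}\label{Eq:strict}
u(x)>u(y)\quad\mbox{whenever } x\in B(u),\ y\in[x_0,x],\ y\neq x .
\end{equation}

\begin{proposition}\label{Prop:R}
We have $B(\vec u_J)=R^\infty(\vec u_J)\subset R^\eps(\vec u_J)\subset\F(\vec u_J)$, and $R^\eps(\vec u_J)$ can only shrink when $\eps$ or $J$ grows. Moreover $R^0(\vec u_J)$ is the smallest $0$-stable set containing $x_0$.
\end{proposition}

\begin{proof}
Every closed set is $\infty$-stable. The convex set $\F(\vec u_J)$ is $0$-stable and contains $B(\vec u_J)$. Enlarging $\eps$ or $J$ weakens the stability condition and does not enlarge $B(\vec u_J)$. Finally $x_0\in B(\vec u_J)$, and by (\ref{Eq:step}) and (\ref{Eq:strict}) every $0$-stable set containing $x_0$ contains $B(\vec u_J)$.
\end{proof}

\section{A Family of Protective Methods}\label{Sec3}

We want one method whose menus are the sets $R^\eps(\vec u_H)$, although the mediator does not know $H$. The following variant of the existence of a Lindahl equilibrium shows that these requirements are compatible with efficiency.

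\begin{lemma}\label{Lem:KKM}
For every $\vec u\in\U^n$, the set $\P(\vec u)\cap B(\vec u)$ is nonempty.
\end{lemma}

\begin{proof}
Take $M>\max_{j,x}u_j(x)$. For $\alpha$ in the unit simplex of $\RR^n$, put
\[
\Psi_\alpha(x)=\max_j\alpha_j(M-u_j(x)).
\]
Only the indices with $\alpha_j>0$ matter in this maximum, so $\Psi_\alpha$ is strictly quasi-convex. Its minimizer $x(\alpha)$ is unique. It therefore lies in $\P(\vec u)$ and depends continuously on $\alpha$.

We claim that $x=x(\alpha)$ lies in $B(u_j)$ for some $j$ with $\alpha_j>0$. Otherwise each such $j$ strictly prefers some $y_j\in[x_0,x]$ to $x$. All of them then strictly prefer to $x$ the $y_j$ nearest to $x$, which contradicts the minimality of $\Psi_\alpha(x)$.

Thus every $\alpha$ belongs to one of the closed sets $\{\beta\mid x(\beta)\in B(u_j)\}$ with $\alpha_j>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that $n$ closed subsets of the simplex with this property have a common point.
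\end{proof}

We call a utility of the form $-k|x-y|$, with $k>0$ and $y\in\D$, a \emph{demand} for $y$.

\begin{definition}
Let $\eps\in[0,\infty]$. Given $\vec u$, let $Q$ be the set of parties whose declarations are not demands, and put
\[
E^\eps(\vec u)=\P(\vec u)\cap R^\eps(\vec u_Q)\cap\bigcap_{j\in N}R^\eps(u_j).
\]
The settlement $\M^\eps(\vec u)$ is the lexicographically least maximizer of $\sum_i u_i$ over $E^\eps(\vec u)$.
\end{definition}

The set $E^\eps(\vec u)$ is compact, and it is nonempty by Lemma \ref{Lem:KKM}.

\begin{theorem}\label{Thm:method}
The method $\M^\eps$ is deterministic, symmetric, efficient and improving, and it is $\eps$-actually efficient at every $\vec u_H$. If $\vec u_H$ contains no demand, or if $\eps=\infty$, then $\Menu(\M^\eps,\vec u_H)=R^\eps(\vec u_H)$.
\end{theorem}

\begin{proof}
The first four properties follow from the definition and from $R^\eps(u_j)\subset\F(u_j)$. Let $H'$ be the set of honest parties whose utilities are not demands, and put
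\[
Z=R^\eps(\vec u_{H'})\cap\bigcap_{j\in H}R^\eps(u_j).
\]
Since $Q\supset H'$ whatever the manipulator declares, Proposition \ref{Prop:R} shows that the menu is contained in $Z$.

Conversely, let $y\in Z$ and let every party outside $H$ declare $-k|x-y|$. Then $Q=H'$. As the peak of a declared utility, $y$ lies on the frontier and in the offer region of that utility. So $y\in E^\eps(\vec u)$, and the settlement $x_k$ satisfies
\[
k|x_k-y|\leq\sum_{j\in H}\big(u_j(x_k)-u_j(y)\big).
\]
Hence $x_k\to y$ as $k\to\infty$, and the menu equals $Z$.

Each set in the intersection defining $Z$ is $\eps$-stable for $\vec u_H$, so Proposition \ref{Prop:stable} gives $\eps$-actual efficiency. The last claim follows from Proposition \ref{Prop:R}.
\end{proof}

\subsection{The Least Manipulable Method}\label{Sec3.1}

When waste is unrestricted, one method is optimal against every collusion at every profile.

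\begin{theorem}\label{Thm:least}
If $\M$ is efficient and improving then, for every $H$ and $\vec u_H$,
\[
\Menu(\M,\vec u_H)\supset B(\vec u_H)=\Menu(\M^\infty,\vec u_H).
\]
\end{theorem}

\begin{proof}
Let $y\in B(\vec u_H)$. Let every party outside $H$ declare the strictly concave utility $-|x-y|^2-k\dist(x,[x_0,y])$, and let $\mu_k$ be the resulting lottery. Since $\M$ is improving,
\[
k\int\dist(x,[x_0,y])\,d\mu_k\leq|x_0-y|^2 .
\]
The relatively open set $W=\{x\in\D\mid u_j(x)<u_j(y)\mbox{ for all }j\in H\}$ consists of points dominated by $y$, so $\mu_k(W)=0$. Every weak limit point of $(\mu_k)$ is therefore concentrated on $[x_0,y]\setminus W$, which is $\{y\}$ by (\ref{Eq:strict}).
\end{proof}

\begin{remark}
Let $n=2$, let the utilities be concave and differentiable, and suppose that $x=\M^\infty(\vec u)$ is interior and is not a peak. The two gradients at $x$ point in opposite directions, and both products $\nabla u_j(x)\cdot(x-x_0)$ are nonnegative, so both vanish. This is the Lindahl condition, which defines the method $\M_\P$ of \cite[Section 5]{BM}. So the example given there of strong actual inefficiency is also, in essence, the method that leaves the least to a manipulator.
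\end{remark}

\section{Actual Efficiency Limits Protection}\label{Sec4}

At the other extreme, where no waste is tolerated, we adapt Bony's argument \cite{Bony} from sets of points to sets of lotteries.

\begin{theorem}\label{Thm:zero}
If $\M$ is improving and $0$-actually efficient at $\vec u_H$, then $\Menu(\M,\vec u_H)\supset R^0(\vec u_H)$. In particular, if $\vec u_H$ contains no demand, $\M^0$ has the smallest menu among these methods.
\end{theorem}

\begin{proof}
Let $Z$ be the closed set of points that belong to the menu. By (\ref{Eq:veto}) and Proposition \ref{Prop:R}, it suffices to show that $Z$ is $0$-stable.

Let $x\in Z$ and let $z$ be $0$-better than $x$. Choose $r>0$ such that $z$ is $0$-better than every point of $\D$ within distance $2r$ of $x$. Put $y_t=z+e^{-t}(x-z)$, for $t$ in an interval $[0,\ell]$ on which $|y_t-x|\leq r$. Let $L(t)$ be the minimum of $\int|p-y_t|^2d\mu(p)$ over the menu. By hypothesis, some minimizer $\mu_t$ is concentrated on $\P(\vec u_H,-|\cdot-y_t|^2)$.

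Let $p$ be a point of this frontier. If $|p-y_t|\leq r$, moving from $p$ towards $z$ benefits every honest party, so it cannot bring $p$ closer to $y_t$. Thus $(y_t-p)\cdot(z-p)\leq0$, which implies $(y_t-p)\cdot(z-y_t)\leq0$. If $|p-y_t|>r$, then $(y_t-p)\cdot(z-y_t)\leq|p-y_t|^2\diam(\D)/r$.

Since $\dot y_t=z-y_t$, Lemma \ref{Lem:env} gives $L'\leq 2L\diam(\D)/r$ almost everywhere. As $L(0)=0$, Gronwall's inequality gives $L=0$. Hence $y_t\in Z$.
\end{proof}

\subsection{Regular Profiles and Their Metric}\label{Sec4.1}

Between the two extremes we assume smoothness. Write $g_j=u_j-u_j(x_0)$ for the gain of the honest party $j$, and let $Dg$ be the Jacobian of $g=(g_j)_{j\in H}$. We abbreviate $\F=\F(\vec u_H)$ and $\I=\I(\vec u_H)$.

\begin{definition}
The profile $\vec u_H$ is \emph{regular} if
\begin{enumerate}
\item each $u_j$ is $C^3$ near $\D$, with negative definite Hessian on $\D$;
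\item $\F\subset\D^\circ$;
\item the gradients $\nabla u_j$, $j\in H$, are linearly independent at each point of $\I$.
\end{enumerate}
\end{definition}

In this case $\I$ is a compact $C^3$ manifold, with tangent spaces $T_y=\ker Dg(y)$.

\begin{definition}
A utility $v\in\U$ is \emph{opposed} to the regular profile $\vec u_H$ if it is concave and $C^2$ near $\D$, and there are $x^*\in\I$ and numbers $\lambda_j>0$ such that
\[
\nabla v(x^*)=-\sum_{j\in H}\lambda_j\nabla u_j(x^*).
\]
\end{definition}

Rescaling $v$ changes neither the waste nor the optimal manipulations, so we always take $\sum_j\lambda_j=1$. The \emph{mean honest gain} is $G=\sum_j\lambda_jg_j$.

From now on the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\D$, $x_0$, $\vec u_H$ and $v$. Since $v+G$ is strongly concave and stationary at $x^*$,
\begin{equation}\label{Eq:lagr}
v(x^*)-v(x)\geq G(x)+c|x-x^*|^2\qquad\mbox{for all }x\in\D.
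\end{equation}
So $x^*$ is the unique maximizer of $v$ on $\F$: it is the manipulator's take-it-or-leave-it offer. Opposition means that every honest party's acceptance constrains this offer, with a positive multiplier. If $|H|=1$, every concave $C^2$ utility in $\U$ whose peak lies outside $\F$ is opposed.

For $y\in\D$ consider the inner product
\[
\langle\xi,\xi'\rangle_y=-\xi^{\top}\nabla^2G(y)\,\xi',
\]
with norm $\|\cdot\|_y$. It makes $\I$ a Riemannian manifold, whose intrinsic distance we denote by $d_\I$. We put
\[
d=d_\I(x_0,x^*).
\]
Thus $d=\infty$ exactly when $x_0$ and $x^*$ lie in different components of $\I$.

\subsection{The Upper Bound}\label{Sec4.2}

We test a method against manipulators whose offers move along $\I$ from $x_0$ to $x^*$. For $y\in\I$, $K\geq1$ and $0<\eta\leq1$, put
\begin{equation}\label{Eq:test}
\phi(x)=\nabla G(y)\cdot h+K|Dg(y)h|^2+\eta\|h\|_y^2,\qquad h=x-y .
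\end{equation}
Then $-\phi$ is a strictly concave quadratic utility, and we write $w$ for its waste. A lottery may put mass far from $y$, so we need estimates that hold on the whole of $\D$. Their dependence on $K$ is essential.

\begin{lemma}\label{Lem:key}
There is a constant $C$, independent of $y$, $K$ and $\eta$, such that for all $x\in\D$ and all $e\in T_y$ with $\|e\|_y=1$,
\begin{align}
|h|^2&\leq C\big(w(x)+|Dg(y)h|^2\big),\label{Eq:key1}\\
|\langle e,h\rangle_y|&\leq\sqrt{2w(x)}+CK|h|^2.\label{Eq:key2}
\end{align}
Inequality (\ref{Eq:key1}) also holds when $T_y=\{0\}$.
\end{lemma}

\begin{proof}
Let $h'$ be the component of $h$ orthogonal to $T_y$ for $\langle\cdot,\cdot\rangle_y$. Then $Dg(y)h'=Dg(y)h$ and, by regularity and compactness, $|h'|\leq C|Dg(y)h|$. If $|h'|\geq\dist(\I,\partial\D)$, then (\ref{Eq:key1}) holds because $\D$ is bounded. Otherwise $z=y+h'$ lies in $\D$, and $\phi(z)\leq\phi(x)$. For each $j\in H$,
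\[
g_j(z)\geq\nabla g_j(y)\cdot h-C|h'|^2,\qquad g_j(x)\leq\nabla g_j(y)\cdot h-c|h|^2 .
\]
So $w(x)\geq c|h|^2-C|h'|^2$, which proves (\ref{Eq:key1}).

For (\ref{Eq:key2}), put $a=\langle e,h\rangle_y$, so that $a=O(|h|)$. Changing the sign of $e$, we may assume $a\geq0$. Let $\Gamma\geq1$ be a large constant, to be fixed below; the $O(\cdot)$ terms in this proof do not depend on it. If $\Gamma K|h|\geq1$, then $a=O(\Gamma K|h|^2)$ and we are done. So assume $\Gamma K|h|<1$. All the points used below lie within $O(|h|)$ of $y$, hence in $\D$ when $\Gamma$ is large.

We first move from $x$ to $z_0=x-ae$, which gives $\phi(z_0)=\phi(x)-\eta a^2$. Put $\delta_j=g_j(z_0)-g_j(x)$ and $\bar\delta=\sum_j\lambda_j\delta_j$. Since $\nabla g_j(y)\cdot e=0$, we have $\delta_j=O(a|h|)$ and
\begin{align*}
\bar\delta&=-\int_0^a\nabla G(x-te)\cdot e\,dt\\
&=\int_0^a\big(a-t+O(|h|^2)\big)\,dt=\frac{a^2}{2}+O(a|h|^2).
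\end{align*}

We then share this gain equally among the honest parties. Put $s=\Gamma Ka|h|^2$, so that $s\leq a|h|$. Let $b$ be the vector of least Euclidean norm with
\[
\nabla g_j(y)\cdot b=\bar\delta-\delta_j-s\qquad\mbox{for all }j\in H,
\]
and let $z=z_0+b$. Then $|b|=O(a|h|)$ and $\nabla G(y)\cdot b=-s$. Therefore
\[
\phi(z)-\phi(z_0)=-s+O(K|h||b|)=\big(-\Gamma+O(1)\big)Ka|h|^2 .
\]
We fix $\Gamma$ so large that this is nonpositive. Then $\phi(z)\leq\phi(x)$, while for each $j\in H$
\[
g_j(z)-g_j(x)=\delta_j+\nabla g_j(y)\cdot b+O(|h||b|)=\frac{a^2}{2}-s+O(a|h|^2).
\]
Hence $2w(x)\geq a(a-CK|h|^2)$. So either $a\leq CK|h|^2$ or $(a-CK|h|^2)^2\leq2w(x)$, and (\ref{Eq:key2}) follows.
\end{proof}

\begin{theorem}\label{Thm:upper}
Let $\vec u_H$ be regular, let $v$ be opposed to it, and assume $d<\infty$. Let $0\leq\eps<\infty$, and let $\M$ be improving and $\eps$-actually efficient at $\vec u_H$. Then every optimal manipulation $\mu$ for $v$ satisfies
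\[
\int G\,d\mu\ \leq\ v(x^*)-\int v\,d\mu\ \leq\ d\sqrt{2\eps}+C\eps ,
\]
where $C$ depends neither on $\M$ nor on $\eps$.
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{Eq:lagr}).

Take $y=x^*$ in (\ref{Eq:test}). Taylor's formula gives $v(x^*)-v(x)\leq\nabla G(x^*)\cdot h+C|h|^2$. The constant in (\ref{Eq:key1}) does not depend on $K$ or $\eta$. So there is a constant $K_1\geq1$ such that, for $K=K_1$ and every $\eta$,
\begin{equation}\label{Eq:end}
v(x^*)-v(x)\leq\phi(x)+K_1w(x)\qquad\mbox{for all }x\in\D.
\end{equation}

Let $\gamma:[0,\ell]\to\I$ be a piecewise $C^1$ curve from $x_0$ to $x^*$, with $\|\dot\gamma\|_\gamma=1$ and $\ell\leq d+1$; we take $\ell=0$ if $x^*=x_0$. Put $K(t)=K_1e^{\kappa(\ell-t)}$, where $\kappa>0$ is chosen below. Let $\phi_t$ and $w_t$ correspond to $y=\gamma(t)$, $K=K(t)$ and a fixed $\eta$. With $h=x-\gamma(t)$, and since $Dg(\gamma)\dot\gamma=0$, differentiation gives
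\[
\partial_t\phi_t(x)=-(1+2\eta)\langle\dot\gamma,h\rangle_\gamma+O(K|h|^2)-\kappa K|Dg(\gamma)h|^2 .
\]
We apply (\ref{Eq:key2}) and then (\ref{Eq:key1}). For a constant $C_0$ that does not depend on $\kappa$, $\gamma$ or $\eta$, we obtain
\[
\partial_t\phi_t\leq(1+2\eta)\sqrt{2w_t}+C_0K\big(w_t+|Dg(\gamma)h|^2\big)-\kappa K|Dg(\gamma)h|^2 .
\]
Choose $\kappa=C_0$. The terms in $|Dg(\gamma)h|^2$ cancel, and $K(t)\leq K_1e^{C_0(d+1)}$. Hence
\[
\partial_t\phi_t\leq(1+2\eta)\sqrt{2w_t}+Cw_t\qquad\mbox{on all of }\D .
\]

Let $L(t)$ be the minimum of $\int\phi_t\,d\mu$ over the menu. By hypothesis, some minimizer $\mu_t$ has $\int w_t\,d\mu_t\leq\eps$. Lemma \ref{Lem:env}, applied on each piece of $\gamma$, and Jensen's inequality give
\[
L'(t)\leq(1+2\eta)\sqrt{2\eps}+C\eps\qquad\mbox{for almost every }t .
\]
By (\ref{Eq:veto}), $L(0)\leq\phi_0(x_0)=0$. Finally, $\mu$ is at least as good as $\mu_\ell$ for $v$, so integrating (\ref{Eq:end}) against $\mu_\ell$ yields
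\[
v(x^*)-\int v\,d\mu\leq L(\ell)+K_1\eps\leq(1+2\eta)\,\ell\sqrt{2\eps}+C\eps .
\]
We conclude by letting $\eta\to0$ and $\ell\to d$.
\end{proof}

\begin{remark}
Theorems \ref{Thm:zero} and \ref{Thm:upper} use only (\ref{Eq:veto}) and the waste bound for strictly concave quadratic utilities. They therefore hold for any protocol in which the honest parties' behavior is fixed and the manipulator can force the {\it status quo}. This includes the larger space of declarations of \cite{BM}, and iterative negotiations with adaptive answers.
\end{remark}

\section{The Square Root Law}\label{Sec5}

We now show that the bound is attained. The method does not depend on $H$, on $\vec u_H$ or on $v$.

\begin{theorem}\label{Thm:law}
Let $\vec u_H$ be regular, let $v$ be opposed to it, and assume $d<\infty$. For $0\leq\eps<\infty$, every optimal manipulation $x_\eps$ of $\M^\eps$ satisfies
\[
G(x_\eps)=d\sqrt{2\eps}+O(\eps),\qquad v(x^*)-v(x_\eps)=d\sqrt{2\eps}+O(\eps).
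\]
\end{theorem}

\begin{proof}
A demand is affine along rays, so $\vec u_H$ contains none. By Theorem \ref{Thm:method} the menu is $R^\eps(\vec u_H)$ and Theorem \ref{Thm:upper} applies. It remains to prove $G(x_\eps)\geq d\sqrt{2\eps}-C\eps$. Since $G\geq0$ on $\F$, we may assume that $\eps$ is positive and small. We shall enclose the menu in an explicit stable set.

The Euclidean nearest point projection $\pi$ onto $\I$ is $C^2$ on a neighborhood of $\I$. Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in that neighborhood and equal to $1$ near $\I$. Put
\[
f(x)=\chi(x)\min\{d,\ d_\I(x_0,\pi(x))\},
\]
extended by zero. Then $f$ is Lipschitz, $0\leq f\leq d$, $f(x_0)=0$ and $f(x^*)=d$. We write
\[
f^+(x;\xi)=\limsup_{t\downarrow0}\frac{f(x+t\xi)-f(x)}{t}.
\]

Let $x$ be near $\I$, and put $y=\pi(x)$ and $\rho=|x-y|$. Measuring the length of the curve $\pi(x+t\xi)$ gives $f^+(x;\xi)\leq\|D\pi(x)\xi\|_y$. Now $D\pi(x)$ differs by $O(\rho)$ from the Euclidean projection onto $T_y$, and this projection moves $\xi$ by $O(|Dg(y)\xi|)$. Therefore
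\begin{equation}\label{Eq:dini}
f^+(x;\xi)\leq(1+C\rho)\|\xi\|_x+C|Dg(x)\xi| .
\end{equation}
Moreover, $\dist(x,\I)\leq C|g(x)|$ on $\D$: near $\I$ this follows from the independence of the gradients, and elsewhere from compactness. As all the $\lambda_j$ are positive,
\begin{equation}\label{Eq:near}
\dist(x,\I)\leq C\,G(x)\qquad\mbox{for all }x\in\F .
\end{equation}

Let $x\in\F$ satisfy $G(x)\leq d\sqrt{2\eps}$, and let $z$ be $\eps$-better than $x$. Put $\xi=z-x$ and $p=\nabla G(x)\cdot\xi$. We claim that $p>0$ and that, for a constant $C_1>0$,
\begin{equation}\label{Eq:slope}
\sqrt{2\eps}\,f^+(x;\xi)\leq(1+C_1\sqrt\eps)\,p .
\end{equation}
By concavity, $\nabla g_j(x)\cdot\xi>\eps$ for every $j\in H$. Hence $p>\eps$ and $|Dg(x)\xi|\leq Cp$. Since $G(z)-G(x)>\eps$, strong concavity and Taylor's formula give
\[
p\geq c|\xi|^2,\qquad p\geq\eps+\tfrac12\|\xi\|_x^2-C|\xi|^3 .
\]
For a large enough constant $M$, the first inequality gives $\sqrt{2\eps}\,\|\xi\|_x\leq p$ whenever $|\xi|\geq M\sqrt\eps$. If $|\xi|<M\sqrt\eps$, the second gives
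\[
\sqrt{2\eps}\,\|\xi\|_x\leq\eps+\tfrac12\|\xi\|_x^2\leq p+C\eps^{3/2}\leq(1+C\sqrt\eps)\,p .
\]
By (\ref{Eq:near}) we have $\rho=O(\sqrt\eps)$, so (\ref{Eq:dini}) yields (\ref{Eq:slope}) in both cases.

Put $\sigma=\sqrt{2\eps}/(1+2C_1\sqrt\eps)$ and, for a constant $C_2>0$,
\[
Z=\{x\in\F\mid G(x)\geq\sigma f(x)-C_2\eps\}.
\]
The closed set $Z$ is $\eps$-stable. Indeed, let $x\in Z$ and let $z$ be $\eps$-better than $x$, so that $[x,z]\subset\F$. If the defining inequality is strict at $x$, it persists near $x$. If it is an equality, then $G(x)\leq d\sqrt{2\eps}$, and (\ref{Eq:slope}) gives $\sigma f^+(x;\xi)<p$. So all sufficiently short steps towards $z$ increase $G-\sigma f$.

The set $Z$ also contains $B(\vec u_H)$, if $C_2$ is large. For $x\in B(\vec u_H)$ we have $\nabla G(x)\cdot(x-x_0)\geq0$, so strong concavity gives $G(x)\geq c|x-x_0|^2$. Hence
\[
G(x)-\sigma f(x)\geq c|x-x_0|^2-C\sqrt\eps\,|x-x_0|\geq-C_2\eps .
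\]

It follows that $x_\eps\in R^\eps(\vec u_H)\subset Z$. With $r=|x_\eps-x^*|$, this gives
\begin{equation}\label{Eq:last}
G(x_\eps)\geq d\sqrt{2\eps}-C\sqrt\eps\,r-C\eps .
\end{equation}
On the other hand, (\ref{Eq:lagr}) and Theorem \ref{Thm:upper} give $G(x_\eps)+cr^2\leq d\sqrt{2\eps}+C\eps$. Thus $cr^2\leq C\sqrt\eps\,r+C\eps$, so $r=O(\sqrt\eps)$, and (\ref{Eq:last}) completes the proof.
\end{proof}

When the distance is infinite, the manipulator can be denied his offer without any waste.

\begin{proposition}\label{Prop:inf}
Let $\vec u_H$ be regular, let $v$ be opposed to it, and assume $d=\infty$. Then there is $c>0$ such that $v(x^*)-v(x_\eps)\geq c$ for every $\eps\geq0$ and every optimal manipulation $x_\eps$ of $\M^\eps$.
\end{proposition}

\begin{proof}
Let $W$ be an open neighborhood of the component of $x^*$ in $\I$, whose closure meets no other component. Choose $\delta>0$ such that $G>\delta$ on the compact set $\F\cap\partial W$, and put
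\[
Z=\F\setminus\{x\in W\mid G(x)<\delta\}.
\]
This set is closed, contains $x_0$ and omits $x^*$. A point of $Z$ either satisfies $G\geq\delta$ or lies outside the closure of $W$. Both conditions survive a short step towards a $0$-better point, so $Z$ is $0$-stable. By Proposition \ref{Prop:R}, $Z$ contains every $R^\eps(\vec u_H)$, and (\ref{Eq:lagr}) gives the claim.
\end{proof}

\begin{example}\label{Ex:three}
Let $\D$ be a large disc centered at the origin of $\RR^2$, let $x_0=(0,-1)$, and let each utility be minus the squared distance from its peak. Two honest parties have peaks $(\pm1,0)$, and the manipulator has peak $(0,2)$. Then $\I$ consists of the two points $x_0$ and $x^*=(0,1)$, so $d=\infty$. Under $\M^0$ the manipulated settlement is truly efficient, and the manipulator cannot approach $x^*$.
\end{example}

\subsection{One Honest Party}\label{Sec5.1}

Let $m\geq2$ and let there be one honest party, with a regular utility $u$. This covers two-party negotiations, and collusions of all the parties against one. Now $G=u-u(x_0)$, and $\I$ is the boundary of a convex body. It is connected, so the situation of Example \ref{Ex:three} cannot occur.

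\begin{corollary}\label{Cor:converse}
If an improving method is $0$-actually efficient at $u$, its menu contains all of $\F(u)$. A deterministic improving method is $0$-actually efficient at $u$ if and only if its menu equals $\F(u)$.
\end{corollary}

\begin{proof}
For $y\in\I$, the utility $v(x)=-\nabla u(y)\cdot(x-y)-|x-y|^2$ is opposed to $u$, with $x^*=y$. Theorem \ref{Thm:upper}, applied to $\M^0$, and (\ref{Eq:lagr}) give $y\in R^0(u)$. By (\ref{Eq:step}), $R^0(u)$ contains the segment from $y$ to the peak of $u$. These segments cover $\F(u)$, so Theorem \ref{Thm:zero} gives the first claim.

The menu of a deterministic improving method is contained in $\F(u)$, which is $0$-stable. The second claim follows from the first and from Proposition \ref{Prop:stable}.
\end{proof}

So the manipulator's access to his best acceptable point, assumed in the sufficient condition of \cite[Subsection 4.1]{BM}, is also necessary for an improving method to be efficiently manipulable against a regular opponent. Whenever the manipulator's peak lies outside $\F(u)$, such a deterministic method leaves that opponent exactly at the {\it status quo} utility.

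For positive waste, the coefficient has a bound that does not depend on the number of issues.

\begin{corollary}\label{Cor:pi}
Let $\Lambda=\max_{\I}|\nabla u|$ and $\Delta=\diam\F(u)$. Under any improving method that is $\eps$-actually efficient at $u$, the expected gain of the honest party against an opposed manipulator is at most
\[
\pi\sqrt{\Lambda\Delta\,\eps}+O(\eps).
\]
\end{corollary}

\begin{proof}
A plane through $x_0$, $x^*$ and the peak of $u$ cuts $\I$ in a closed convex $C^3$ curve $\gamma$. Its Euclidean length is at most $\pi\Delta$ and its total curvature is $2\pi$. Parametrize it by Euclidean arc length. Differentiating $u(\gamma)=u(x_0)$ twice gives
\[
\|\dot\gamma\|_\gamma^2=\nabla u(\gamma)\cdot\ddot\gamma\leq\Lambda|\ddot\gamma| .
\]
By the Cauchy--Schwarz inequality, the Riemannian length of $\gamma$ is at most $\pi\sqrt{2\Lambda\Delta}$. The distance $d$ is at most half of this, and Theorem \ref{Thm:upper} applies.
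\end{proof}

\begin{example}
Let $u(x)=-|x-p|^2$ and $v(x)=-|x-q|^2$, with $p,q\in\D$. Put $r=|x_0-p|>0$, and assume that $\F(u)\subset\D^\circ$ and $|q-p|>r$. Let $\theta\in[0,\pi]$ be the angle between $x_0-p$ and $q-p$. Then $\I$ is a sphere of radius $r$, and $d=\sqrt2\,r\theta$. The best gain that can be secured for the honest party is therefore
\[
2r\theta\sqrt\eps+O(\eps).
\]
Here $\Lambda=\Delta=2r$, so the case $\theta=\pi$ shows that the constant $\pi$ in Corollary \ref{Cor:pi} is sharp.
\end{example}

\section{Conclusions}

For regular honest parties and an opposed manipulator with $0<d<\infty$, securing a small mean gain $p$ requires a tolerance for waste of $p^2/(2d^2)$ to leading order, and this tolerance suffices. Exact actual efficiency then leaves the honest parties nothing, while a little protection costs them very little waste. The methods $\M^\eps$ join the two cases distinguished in \cite{BM}: manipulation of $\M^0$ is harmless for efficiency, and $\M^\infty$ is the least manipulable efficient and improving method.

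Three questions remain open. With several honest parties, we have not found the sharp law when some of them do not constrain the manipulator's offer. We have not shown that a continuous method can attain the bound. Finally, we have treated one manipulator or one collusion, and the trade-off may differ when several parties lie independently.

\end{document}
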